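# Online Learning of Lipschitz Functions on Every Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal constant factor, the optimal total absolute error for online learning of $1$-Lipschitz functions on every metric space and for every number of trials. For a finite space, the error is the minimum over electrical networks on the space of the cost of the network plus the integral of the packing numbers of its resistance metric. A dual formula divides the squared metric among the scales. Harmonic interpolation in a network computable in polynomial time is an optimal learner. Neither adaptive inputs nor Hilbert-valued labels make the problem harder by more than a constant factor. The error in $m$ trials is between $\Omega(L)$ and $O(L\sqrt{\log(m+1)})$, where $L$ is the largest length of a minimum spanning tree on $m+1$ points. A compact subset of the line can be learned with finite error exactly when it has measure zero and its gaps $g_1\ge g_2\ge\cdots$ satisfy $\sum g_i\sqrt{\log(i+1)}<\infty$.

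## 1 Introduction

Suppose that each morning a learner must estimate the concentration of a pollutant at a site chosen by someone else, and is then shown the true measurement. It knows only that nearby sites have similar concentrations. The sites might lie along one river, throughout a system of pipes, or in scattered wells. Which geometric feature of the set of sites determines the total error that the learner must make?

We use the model of Kimber and Long [10], on general domains as in Geneson and Zhou [5]. A function $f$ from a known class $\mathcal F$ is hidden. In trial $t=0,\ldots,m$, the learner receives $x_t$, guesses $\hat y_t$, and sees $f(x_t)$. Its *total error* is $\sum_{t=1}^m|\hat y_t-f(x_t)|$. Let $\operatorname{opt}_1(\mathcal F,m)$ be the infimum over learners of the worst-case total error. When the number of trials is unrestricted, we write $\operatorname{opt}_1(\mathcal F)$ or $\operatorname{opt}_1(\mathcal F,\infty)$.

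For a metric space $(X,d)$ with at least two points, let $\operatorname{Lip}(X)$ be the class of $1$-Lipschitz functions $X\to\mathbb R$. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

Kimber and Long showed that $\operatorname{opt}_1(\operatorname{Lip}([0,1]))=\infty$, and Long [12] found the growth rate $\Theta(\sqrt{\log m})$. Geneson and Zhou [5] obtained $\Theta(m^{1-1/n})$ for $[0,1]^n$ with the $\ell_1$ metric and $n\ge2$, with constants depending on $n$. Other powers of the error are studied in [4, 5, 14].

For general classes, Attias et al. [1] characterized the optimal error within a factor of $2$ by an optimization over adversary trees. Doron-Arad, Mehalel, and Mossel [4] bounded that quantity by an entropy integral and showed that the bound is not tight in general. Regret exponents for individual metric spaces are known for bandit and expert problems [11].

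The covering numbers of $X$ cannot answer our question. The space $\{0,1\}^{\mathbb N}$, with distance $2^{-k}$ between sequences that first differ in position $k$, has covering numbers of the same order as $[0,1]$. Yet its optimal error is $\Theta(\log m)$.

We give two formulas that do answer it. Let $X$ be finite. For a pseudometric $\rho$ on $X$, call a set *$h$-separated* if its pairwise $\rho$-distances are at least $h$. Let $P(\rho,h)$ be the largest size of such a set, minus one.

A *network* $c$ assigns conductances $c_{xy}\ge0$ to the unordered pairs of $X$ and has connected support. Let $R_c$ be its effective resistance metric, and let $M(c)=\sum c_{xy}d(x,y)^2$. Define

$$E(X)=\inf_c\left(M(c)+\int_0^\infty P(R_c,h)\,dh\right),\qquad W(X)=\sup\sum_{k\in\mathbb Z}2^kP(\rho_k,2^k),$$

where the supremum is over sequences of pseudometrics with $\sum_k\rho_k^2\le d^2$.

**Theorem 1.1.** *For every finite metric space $X$,*
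$$\operatorname{opt}_1(\operatorname{Lip}(X))\asymp E(X)\asymp W(X).$$
*Harmonic interpolation attains this order of error in a network that can be computed with $|X|^{O(1)}$ arithmetic operations.*

Harmonic interpolation is a standard method for learning on graphs [15]. Herbster and his coauthors [6, 7] bounded its mistakes on a given graph using resistances, and our upper bound combines this viewpoint with the energy argument of [10].

The main work is the converse, which shows that no learner beats the best network by more than a constant factor. We first replace $X$ by a graph that looks like a union of paths at every scale, with exceptions charged to a minimum spanning tree. This step is in the spirit of Jones's traveling salesman theorem [9], and it adapts the credit method for light spanners [2, 3]. The adversary then perturbs the edge lengths at random, without ever decreasing a distance between revealed inputs. These perturbations replace the changes of slope used in [5, 12].

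The finite case determines the general case.

**Theorem 1.2.** *For every metric space $X$ and $1\le m\le\infty$,*
$$\operatorname{opt}_1(\operatorname{Lip}(X),m)\asymp\sup\{W(S):S\subseteq X\text{ finite},\ |S|\le m+1\}.$$
*The upper bound also holds for functions with values in any Hilbert space. The lower bound also holds for randomized learners that are told all inputs in advance.*

Let $\operatorname{mst}(S)$ be the length of a minimum spanning tree of $S$, and let $L_m(X)=\sup_{|S|\le m+1}\operatorname{mst}(S)$. The analysis of greedy Steiner trees [8] bounds the error of the nearest neighbor rule by $O(L_m(X)\log(m+1))$. We show that Long's square root is attainable in every space.

**Theorem 1.3.** *For every metric space $X$ and finite $m\ge1$,*
$$L_m(X)\lesssim\operatorname{opt}_1(\operatorname{Lip}(X),m)\lesssim L_m(X)\sqrt{\log(m+1)}.$$

The two examples above attain the two ends of this range. On the line, we can evaluate our formulas completely.

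**Theorem 1.4.** *Let $X\subset\mathbb R$ be compact, and let $g_1\ge g_2\ge\cdots$ be the lengths of the bounded components of its complement. If $X$ has positive measure, then $\operatorname{opt}_1(\operatorname{Lip}(X))=\infty$. Otherwise,*
$$\operatorname{opt}_1(\operatorname{Lip}(X))\asymp\sum_i g_i\sqrt{\log(i+1)}.$$

Section 2 proves Theorem 1.1. Subsection 2.1 gives a simple lower bound, Subsection 2.2 gives the upper bounds, and Subsections 2.3 and 2.4 give the sharp lower bound. Section 3 proves the other theorems, and Section 4 lists open problems.

## 2 Results for finite metric spaces

In this section $X$ is finite. We say that the adversary *can force* $\Lambda$ if there are a fixed sequence of distinct inputs and a random $f\in\operatorname{Lip}(X)$ on which every learner has expected total error at least $\Lambda$. Such a bound also applies to randomized learners that know the inputs.

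We use McShane's extension theorem: if $f$ is $1$-Lipschitz on $S$, then $\min_{v\in S}(f(v)+d(v,\cdot))$ and $\max_{v\in S}(f(v)-d(v,\cdot))$ are $1$-Lipschitz extensions of $f$.

### 2.1 A lower bound from spanning trees

**Proposition 2.1.** *The adversary can force $\operatorname{mst}(X)/8$.*

*Proof.* For $2^k\le\operatorname{diam}X$, let $\Pi_k$ be the set of components of the graph joining points at distance less than $2^k$. Using independent uniform signs, set
$$f=\sum_k\sum_{C\in\Pi_k}\xi_{k,C}\,2^{k-2}\mathbf 1_C.$$
If $\Pi_k$ separates $x$ from $y$, then $2^k\le d(x,y)$. Hence $f\in\operatorname{Lip}(X)$.

Present all of $X$ in any order. For $t\ge1$, let $k_t$ be the largest $k$ for which $x_t$ is the first input in its part of $\Pi_k$. The sign of that part affects no earlier label, so the expected error in trial $t$ is at least $2^{k_t-2}$. Finally, $|\Pi_k|-1$ counts the edges of length at least $2^k$ in a minimum spanning tree. Therefore
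$$2\sum_t2^{k_t}\ge\sum_k2^k(|\Pi_k|-1)\ge\operatorname{mst}(X).\qquad\square$$

### 2.2 Upper bounds from electrical networks

For a network $c$, let $J_c[f]=\sum c_{xy}|f(x)-f(y)|^2$. Thus $J_c[f]\le M(c)$ when $f$ is $1$-Lipschitz. The resistance from $x$ to a nonempty set $S$ not containing $x$ is
$$R_c(x,S)=\max_{\varphi|_S=0,\ \varphi\ne0}\frac{\varphi(x)^2}{J_c[\varphi]}=\max_{\varphi|_S=0}\bigl(2\varphi(x)-J_c[\varphi]\bigr).\tag{1}$$
As a function of $c$, it is convex, nonincreasing, and homogeneous of degree $-1$. We use three standard facts [13].

- The function $R_c(x,y)=R_c(x,\{y\})$ is a metric.
- For $Y\subseteq X$, there is a *reduced network* $c'$ on $Y$ such that $J_{c'}[\varphi]$ is the minimum of $J_c$ over extensions of $\varphi$.
- Every network on $Y$ satisfies Foster's identity $\sum c'_{xy}R_{c'}(x,y)=|Y|-1$.

The algorithm HARMINT guesses the value at $x_t$ of the function that minimizes $J_c$ subject to the revealed labels. It makes no error on a repeated input, so we may assume that the inputs are distinct. Write $R_t=R_c(x_t,\{x_0,\ldots,x_{t-1}\})$.

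**Lemma 2.2.** *For every real-valued or Hilbert-valued $f$, the total error of HARMINT is at most $\frac12\bigl(J_c[f]+\sum_tR_t\bigr)$.*

*Proof.* Let $f_t$ be the minimizer after trial $t$, and let $e_t$ be the error. The difference $f_t-f_{t-1}$ vanishes on the earlier inputs, so it is $J_c$-orthogonal to $f_{t-1}$. Applying (1) in each coordinate gives
$$J_c[f_t]-J_c[f_{t-1}]=J_c[f_t-f_{t-1}]\ge e_t^2/R_t.$$
Hence $\sum e_t^2/R_t\le J_c[f]$. Now use $2e_t\le e_t^2/R_t+R_t$. $\square$

For an ordering $\sigma$ of $X$, let $T_\sigma(c)=\sum_tR_t$, and let $T(c)=\max_\sigma T_\sigma(c)$. Call $\sigma$ *greedy* if each $x_t$ maximizes $\min_{s<t}R_c(\cdot,x_s)$.

**Lemma 2.3.** *If $\sigma$ is greedy, then $T(c)\le\int_0^\infty P(R_c,h)\,dh\le16\,T_\sigma(c)$.*

*Proof.* In any sequence, $x_0$ and the points with $\min_{s<t}R_c(x_t,x_s)\ge h$ form an $h$-separated set. Integration gives
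$$\sum_t\min_{s<t}R_c(x_t,x_s)\le\int_0^\infty P(R_c,h)\,dh,\tag{2}$$
which implies the first inequality.

For the second, let $Y=\{x_0,\ldots,x_n\}$ be the longest $(h/2)$-separated prefix of $\sigma$. Every point is at resistance less than $h/2$ from some point of $Y$, so $P(R_c,h)\le n$.

By Foster's identity, the weighted degrees in the reduced network on $Y$ sum to at most $4n/h$. The weighted degree of $x$ is $1/R_c(x,Y\setminus\{x\})$. Thus at least $n/2$ indices $1\le t\le n$ have $R_t\ge h/8$. Integrating over $h$ finishes the proof. $\square$

The next lemma compares a random pseudometric with its quadratic mean.

**Lemma 2.4.** *If $\tilde\rho$ is a random pseudometric and $\rho=(\mathbb E\tilde\rho^2)^{1/2}$, then*
$$\mathbb EP(\tilde\rho,h)\le576\sum_{j\ge0}2^{-3j/2}P(\rho,2^{-j}h).$$

*Proof.* Identify points at $\rho$-distance zero. Choose $Y_0\subseteq Y_1\subseteq\cdots$, where $Y_j$ is a maximal $2^{-j}h$-separated set for $\rho$. Link each point of $Y_j\setminus Y_{j-1}$ to a point of $Y_{j-1}$ within $\rho$-distance $2^{1-j}h$. There are at most $P(\rho,2^{-j}h)$ links at level $j$.

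Cut such a link if its $\tilde\rho$-length exceeds $2^{-j/4}h/12$. By Markov's inequality, this has probability at most $576\cdot2^{-3j/2}$. Since $\sum_{j\ge1}2^{-j/4}<6$, every remaining component has $\tilde\rho$-diameter less than $h$. The number of components is $|Y_0|$ plus the number of cuts, and the result follows. $\square$

**Theorem 2.5.** *We have $\operatorname{opt}_1(\operatorname{Lip}(X))\lesssim E(X)\lesssim W(X)$.*

*Proof.* The first bound follows from Lemmas 2.2 and 2.3. For the second, let $Z=\inf_{c>0}(M(c)+T(c))$, so that $E(X)\le16Z$. By convexity and the minimax theorem, there is a distribution on orderings with
$$Z=\inf_{c>0}\bigl(M(c)+\mathbb E\,T_\sigma(c)\bigr).$$

Consider functions $\varphi_{\sigma,t}$ that vanish on the first $t$ points $x_0,\ldots,x_{t-1}$ of $\sigma$. Maximize $2\,\mathbb E\sum_t\varphi_{\sigma,t}(x_t)$ subject to
$$\mathbb E\sum_t(\varphi_{\sigma,t}(x)-\varphi_{\sigma,t}(y))^2\le d(x,y)^2\qquad(x\ne y).$$
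By (1), the Lagrange dual of this convex program has value $Z$. Allowing zero multipliers does not change the infimum, since $M$ is continuous and resistances are nonincreasing. The zero functions are strictly feasible, so strong duality applies. Fix a feasible family with objective at least $Z/2$.

Let $I_{\sigma,k}=\{t:2^k\le\varphi_{\sigma,t}(x_t)<2^{k+1}\}$, and set
$$\rho_{\sigma,k}(x,y)^2=\sum_{t\in I_{\sigma,k}}(\varphi_{\sigma,t}(x)-\varphi_{\sigma,t}(y))^2,\qquad\rho_k^2=\mathbb E\rho_{\sigma,k}^2.$$
Then $\sum_k\rho_k^2\le d^2$. The points $x_0$ and $x_t$ for $t\in I_{\sigma,k}$ are $2^k$-separated for $\rho_{\sigma,k}$. Lemma 2.4 now gives
$$Z\lesssim\sum_k2^k\,\mathbb EP(\rho_{\sigma,k},2^k)\lesssim\sum_{j\ge0}2^{-j/2}\sum_k2^{k-j}P(\rho_k,2^{k-j})\lesssim W(X).\qquad\square$$

**Proposition 2.6.** *A network with $M(c)+T(c)\lesssim E(X)$ can be computed with $|X|^{O(1)}$ arithmetic operations.*

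*Proof.* By homogeneity, it suffices to approximate $T^*=\inf\{T(c):M(c)=1\}$ within a constant factor and then rescale. Use the variables $\mu_{xy}=c_{xy}d(x,y)^2$, which form a probability vector on $N=\binom{|X|}2$ pairs. Restrict to $\mu_{xy}\ge1/(2N)$.

By monotonicity and homogeneity, $T$ has minimum at most $2T^*$ and maximum at most $2NT^*$ on this set. Euler's identity $\sum\mu_{xy}|\partial_{xy}T_\sigma|=T_\sigma$ then bounds the norm of each gradient by $4N^2T^*$. One greedy ordering estimates $T^*$ within a factor $O(N)$, so we can compute a gradient bound $G=O(N^3T^*)$.

Run projected online gradient descent on the functions $T_{\sigma_i}$, where $\sigma_i$ is greedy for the current iterate $\mu_i$. Its average regret after $n$ steps is $O(G/\sqrt n)$ [16]. After $O(N^6)$ steps, some iterate has $T_{\sigma_i}(\mu_i)\le3T^*$, and Lemma 2.3 gives $T(\mu_i)\le48T^*$. Resistances and their gradients are computed by solving linear systems. $\square$

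### 2.3 A decomposition into strands

Let $H$ be a connected graph on $X$. Give each edge $e=xy$ the length $|e|=d(x,y)$, and let $d_H\ge d$ be the path metric. A *$\delta$-strand* is a sequence $C_1,\ldots,C_n$ of disjoint nonempty sets, called *clusters*, with the following properties.

- Each cluster has $d_H$-diameter at most $\delta$.
- Consecutive clusters are joined by an edge of length at most $\delta$.
- For $1<i<n$, every edge meeting $C_i$ has length at most $\delta$ and lies in $C_{i-1}\cup C_i\cup C_{i+1}$.

We allow $n=1$. Let $n_H(\delta)$ be the least number of $\delta$-strands whose clusters partition $X$.

**Lemma 2.7.** *There is a graph $H$ with $d_H\lesssim d$ and $\sum_{j\in\mathbb Z}2^j(n_H(2^j)-1)\lesssim\operatorname{mst}(X)$.*

*Proof.* Write $\operatorname{mst}=\operatorname{mst}(X)$ and $r_k=128^k$. Choose $k_0$ such that $r_{k_0}$ is less than every nonzero distance and $|X|r_{k_0}\le\operatorname{mst}$. Let $k_1$ be least with $r_{k_1-1}\ge\operatorname{mst}$.

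Start with $H$ equal to a minimum spanning tree. We add edges at levels $k_0,\ldots,k_1$. An edge is *$k$-short* if it is a tree edge of length at most $9r_{k-1}$ or was added at a level at most $k$. Let $u_k$ count the tree edges that are not $k$-short. Summing geometric series gives
$$\sum_{k\le k_1}r_k(u_k+1)\lesssim\operatorname{mst}.\tag{3}$$

At level $k$ we have a partition of $X$ into clusters. Each has a representative point and a *credit* in $[r_k,4r_k]$ that bounds its $d_H$-diameter. At level $k_0$, the clusters are singletons with credit $r_{k_0}$.

When sets with credits are joined in a tree by edges of $H$, the *weight* of a path is the sum of its credits and edge lengths. The largest path weight, which we call the *span* of the tree, bounds the diameter of the union. Level $k$ has three steps.

*Step 1: add edges.* Consider each pair of clusters at $d$-distance at most $r_{k-1}$ that is not yet joined by a $k$-short edge. There are none when $k=k_0$. Take a closest pair of points, and join the representatives of their level-$(k-1)$ clusters. The new edge has length at most $9r_{k-1}$. Let $G_k$ be the simple graph on the clusters defined by all $k$-short edges.

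*Step 2: merge near branchings.* Choose a maximal family of disjoint claws in $G_k$, where a claw is a node with three of its neighbors. Attach each other node that is adjacent to a chosen claw to one such claw. Call the resulting trees *groups*, and let $I_k$ be the set of clusters in groups.

Give each group credit equal to its span. A path in a group has at most five nodes, so this credit is at most $21r_k$. If the group has $n$ nodes, every path misses at least $\max(1,n-5)\ge n/6$ of them. Its edges have total length at most $36r_{k-1}\le r_k/2$. Thus forming the group saves at least $nr_k/12$ credit.

*Step 3: form the next level.* Join the groups and the remaining clusters by a spanning forest of $k$-short tree edges. It has at most $u_k+1$ components. Choose a maximal family of disjoint paths with weights in $[r_{k+1},r_{k+1}+22r_k]$. Every remaining subtree has span less than $r_{k+1}$. Attach it to an adjacent chosen path if there is one.

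The resulting trees have span at most $4r_{k+1}$, and their unions are the level-$(k+1)$ clusters. Each receives its span as credit, raised to $r_{k+1}$ if necessary. Only entire components of the forest can need a raise.

This completes the construction. If $r_{k-2}<d(x,y)\le r_{k-1}$, then Step 1 ensures that $d_H(x,y)\le9r_k$. Hence $d_H\lesssim d$.

We next count the branchings. Define the *surplus* of a new cluster to be the sum of its children's credits, its forest edge lengths, and its raise, minus its own credit. This is at least the saving of the groups inside it. Each tree edge is used inside a new cluster in Step 3 at most once. By telescoping and (3), the total surplus is $O(\operatorname{mst})$. In particular,
$$\sum_kr_k|I_k|\lesssim\operatorname{mst}.\tag{4}$$

By maximality of the claws, a node outside the claws has at most two neighbors outside the claws. Nodes outside $I_k$ therefore have degree at most two in $G_k$. The graph $G_k-I_k$ consists of $q_k$ paths and cycles, where
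$$q_k\le2|I_k|+u_k+1.\tag{5}$$
Indeed, each is either a component of $G_k$ or is adjacent to a node of $I_k$ outside the claws.

Each of these paths and cycles contains at most one edge added at level $k$. Otherwise, no $k$-short tree edge would leave the clusters between two such edges, although an edge of length at most $9r_{k-1}$ does. This contradicts the cut property of minimum spanning trees. Consequently, at most $|I_k|+4q_k$ clusters meet edges added at level $k$.

Let $z_k$ count the distinct endpoints of those edges. They are representatives of children of these clusters. The number of children of a level-$k$ cluster, multiplied by $r_{k-1}$, is at most its surplus plus $4r_k$. Thus (3)–(5) give $\sum_kr_kz_k\lesssim\operatorname{mst}$.

Finally, make each cluster in $I_k$ a strand, and open each cycle of $G_k-I_k$ into a path. Split the paths so that every cluster meeting an edge that is not $k$-short is at an end. This shows that
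$$n_H(4r_k)\le|I_k|+q_k+2u_k+\sum_{j>k}z_j,$$
so $\sum_{k_0\le k\le k_1}r_kn_H(4r_k)\lesssim\operatorname{mst}$. The result follows because $n_H$ is nonincreasing, is at most $|X|$, and equals $1$ for $\delta\ge\operatorname{mst}$. $\square$

### 2.4 Sharp lower bounds for $\operatorname{opt}_1(\operatorname{Lip}(X))$

Fix $H$ from Lemma 2.7 and pseudometrics with $\sum_k\rho_k^2\le d^2$. Let $\kappa$ be a sufficiently small universal power of $2$, and put $\gamma=\kappa^{3/2}$. In this subsection, $C$ denotes universal constants that do not depend on $\kappa$.

A *cell of height* $h=2^k$ is a $\delta$-strand, with $\delta=\kappa^2h$, whose first and last clusters $A$ and $B$ satisfy $\rho_k(A,B)\ge h/2$. Let $U$ be the union of its clusters. Put $U^\circ=U\setminus(A\cup B)$ and $\rho_U=\rho_k$. The *edges of $U$* are the edges of $H$ meeting $U^\circ$. Let $H_U$ be the graph of these edges, with each of $A$ and $B$ contracted to a point.

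A path in $H$ of length at most $\delta$ cannot meet both $A$ and $B$. Hence each cluster also has diameter at most $\delta$ in $H_U$.

The *length* $r$ of the cell is the distance from $A$ to $B$ in $H_U$, so $r\ge h/2$. A shortest path from $A$ to $B$ visits every cluster, so $U$ has $d_H$-diameter at most $2r$. Choose a vertex $x_U$ within $\delta$ of the middle of this path. Then
$$d_H(x_U,X\setminus U^\circ)\ge r/2-\delta\ge r/3.\tag{6}$$

**Lemma 2.8.** *There are cells $U_1,\ldots,U_n$, with heights $h_t$ and nonincreasing lengths $r_t$, such that cells of equal height are disjoint, $x_{U_s}\notin U_t$ for $s<t$, and*
$$12\sum_th_t\ge\sum_k2^kP(\rho_k,2^k)-C\kappa^{-2}\operatorname{mst}(X).$$

*Proof.* For $h=2^k$, take a largest $h$-separated set for $\rho_k$ and a partition into $n_H(\kappa^2h)$ strands. Each cluster contains at most one point of the set. Pair consecutive points along each strand, leaving at most one unpaired. This gives at least $\frac12(P(\rho_k,h)+1-n_H(\kappa^2h))$ disjoint cells.

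Only finitely many heights admit cells. By Lemma 2.7, it suffices to keep a sixth of the total height. First keep the best residue class of $k$ modulo $3$, and order its cells by nonincreasing length. Two cells *conflict* if the later one contains the point $x_U$ of the earlier one. Delete the cell of smaller height in every conflict.

A cell $V$ of length $r$ conflicts with at most one later cell of any given height. It also conflicts with at most two earlier cells of that height. To see this, note that their points $x_U$ are pairwise at distance at least $2r/3$ by (6), while all lie within $2\kappa^2r$ of a path of length $r$. The deleted fraction of the total height is therefore at most $3\sum_{j\ge1}8^{-j}=3/7$. We keep at least $4/21$ of the original total. $\square$

We now define random edge lengths $D_0,\ldots,D_n$. We use the same symbols for the associated path lengths and metrics. Designate one endpoint of each edge, and evaluate functions on $X$ at an edge by using that endpoint. Set
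$$D_t(e)=w_t(e)\left(|e|+\sum_{s\le t:\ e\text{ an edge of }U_s}\frac{\rho_{U_s}(e)^2}{|e|}\right),$$
where $w_0=1$ and $w_t:X\to[\frac12,\frac32]$. Cells of equal height are disjoint, so the sum is at most $|e|$. Thus
$$|e|/2\le D_t(e)\le3|e|.\tag{7}$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[\frac1{20},\frac{19}{20}]$ and vanishes outside $[\frac1{40},\frac{39}{40}]$. At step $t$, write $U=U_t$, $x=x_U$, $w=w_{t-1}$, $D=D_{t-1}$, and $\alpha=h/r\le2$.

Let $\tau(v)$ be the $D$-distance from $A$ to $v$ in $H_U$, and put $L=\tau(B)$. A $D$-shortest path from $A$ to $B$ passes within $D$-distance $3\delta$ of $x$. Together with (6) and (7), this gives
$$r/2\le L\le3r,\qquad\min(\tau(x),L-\tau(x))\ge r/5.\tag{8}$$
In particular, $\psi(\tau(x)/L)=1$.

Let $\beta=\psi'(\tau/L)$ on $U$, with $\beta=0$ elsewhere. Let $\chi(v)$ be the truncation to $[0,1]$ of $600\,d_H(v,X\setminus U^\circ)/r-1$. Both functions are $(C/r)$-Lipschitz for $d_H$, and $\chi$ is deterministic. If $\beta(v)\ne0$, then $d_H(v,X\setminus U^\circ)\ge r/240$, so $\chi(v)=1$.

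Call the step *live* if $|w-1|\le\frac14$ on $U$. Let $\xi_t$ be a fresh uniform sign if the step is live, and let $\xi_t=0$ otherwise. Define
$$w_t=w-\gamma\alpha^2\chi\cdot(w-1)+\xi_t\kappa\alpha\beta w.\tag{9}$$
For small $\kappa$, the values remain in $[\frac12,\frac32]$. The last term moves length from one side of $x$ to the other, and the middle term pulls $w$ back toward $1$.

**Lemma 2.9.** *Every step is live with probability at least $\frac12$.*

*Proof.* Given the past, $\xi_t$ has mean zero. Since $\chi$ is deterministic and $\beta^2\le C\chi$, at each vertex we have
$$\mathbb E(w_t-1)^2\le(1-\gamma\alpha^2\chi)\,\mathbb E(w_{t-1}-1)^2+C\kappa^2\alpha^2\chi.$$
By induction, $\mathbb E(w_t-1)^2\le C\kappa^2/\gamma=C\sqrt\kappa$. Hence $|w_{t-1}(x_{U_t})-1|\le\frac18$ with probability at least $\frac12$.

It remains to bound the oscillation of $w_{t-1}$ on $U_t$. Fix $u,v\in U_t$, and let $o_s=|w_s(u)-w_s(v)|$ for $s<t$. This changes only when $U_s$ contains $u$ or $v$, and then (9) gives
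$$o_s\le(1+C\kappa\alpha_s)\,o_{s-1}+C\kappa\alpha_s\,r_t/r_s.$$
The cells containing a given vertex have distinct heights, which are powers of $2$ satisfying $h_s\le2r_s$. Thus the relevant steps with $2^j\le r_s/r_t<2^{j+1}$ have $\sum\alpha_s\le16$. Since the lengths are nonincreasing,
$$o_{t-1}\le C\kappa\sum_{j\ge0}2^{-j}e^{C\kappa(j+1)}\le\tfrac18.\qquad\square$$

Write $D^\xi$ for $D_t$ when $\xi_t$ takes a permitted value $\xi$. Put $\lambda=\kappa\alpha L$, so that $\kappa h/2\le\lambda\le3\kappa h$. The next lemma is the key estimate.

**Lemma 2.10.** *For $u,v\notin U^\circ$, we have $D^\xi(u,v)\ge D(u,v)$. Moreover, a path $Q$ using only edges of $U$ satisfies*
$$D^\xi(Q)\ge\begin{cases}\tau(x)+\xi\lambda-C\gamma h&\text{if it joins }A\text{ to }x,\\L-\tau(x)-\xi\lambda-C\gamma h&\text{if it joins }x\text{ to }B.\end{cases}$$

*Proof.* Only edges of $U$ change length. For these, (9) gives
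$$D^\xi(e)\ge(1+\xi\kappa\alpha\beta(e)-\gamma\alpha^2)D(e)+\frac{\rho_U(e)^2}{2|e|}.$$
Let $Q$ be a path of such edges from $u$ to $v$, with $0\le\tau(v)-\tau(u)\le L$. Put
$$z=D(Q)-(\tau(v)-\tau(u))\ge0,\qquad\Delta=\psi(\tau(v)/L)-\psi(\tau(u)/L).$$

The increment of $\tau$ along an edge has absolute value at most $D(e)\le3\delta$. Replacing each $D(e)$ by that increment changes $\sum_Q\beta(e)D(e)$ by at most $Cz$. By Taylor's theorem, the resulting sum differs from $L\Delta$ by at most $C\delta D(Q)/L\le C(\delta+z)$. Using $D(Q)\le L+z$ and $\delta\le\gamma h$, we obtain
$$D^\xi(Q)\ge D(Q)+\xi\lambda\Delta-C\kappa\alpha z-C\gamma\alpha h+\sum_{e\in Q}\frac{\rho_U(e)^2}{2|e|}.\tag{10}$$
The two path bounds follow by taking $\Delta=1$ and $\Delta=-1$, since $C\kappa\alpha\le1$.

For the first assertion, it suffices to prove $D^\xi(Q)\ge D(u,v)$ when $u,v\in A\cup B$ and all other vertices of $Q$ are in $U^\circ$.

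Suppose first that $u$ and $v$ are in the same end. If $\chi$ vanishes on $Q$, no edge of $Q$ gets shorter. Otherwise, $D^\xi(Q)\ge r/1200\ge3\delta\ge D(u,v)$.

Now suppose that $u\in A$ and $v\in B$. Then $\Delta=0$, $D(Q)=L+z$, and $D(u,v)\le L+\min(z,6\delta)$. If $z>r$, then (10) gives $D^\xi(Q)\ge L+z/2\ge L+6\delta$.

If $z\le r$, then $\sum_Q|e|\le8r$ and $\sum_Q\rho_U(e)\ge h/2$. By Cauchy–Schwarz, the last term of (10) is at least $\alpha h/64$. Therefore
$$D^\xi(Q)\ge L+z-C\kappa\alpha z+\alpha h/100.$$
This is at least $L+z$ when $z\le12\delta$, and at least $L+z/2\ge L+6\delta$ otherwise. $\square$

The adversary can therefore keep all its earlier answers. At a live step, it also has two well-separated choices for the new answer.

**Lemma 2.11.** *Suppose that the step is live and $f$ is $1$-Lipschitz for $D$. There are $y^+$ and $y^-$ with $|y^+-y^-|\ge\kappa h/2$ such that $f|_{X\setminus U^\circ}$, extended by $x\mapsto y^\pm$, is $1$-Lipschitz for $D^\pm$.*

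*Proof.* Fix $a\in A$ and $b\in B$. Replacing $f$ by $-f$ if necessary, assume $0\le f(b)-f(a)\le L+6\delta$. Set
$$y^+=\min_{v\notin U^\circ}\bigl(f(v)+D^+(v,x)\bigr),\qquad y^-=\max_{v\notin U^\circ}\bigl(f(v)-D^-(v,x)\bigr).$$
These are valid extensions by Lemma 2.10 and McShane's theorem.

By the same lemma, both extrema can be computed using only paths of edges of $U$ from $A\cup B$ to $x$. The function $f$ varies by at most $3\delta$ on each end. Writing $\tau=\tau(x)$, we get
$$\begin{aligned}y^+&\ge\min\{f(a)+\tau+\lambda,\ f(b)+L-\tau-\lambda\}-C\gamma h,\\y^-&\le\max\{f(a)-\tau+\lambda,\ f(b)-L+\tau-\lambda\}+C\gamma h.\end{aligned}$$
The four differences between an entry of the minimum and an entry of the maximum are
$$2\tau,\qquad2(L-\tau),\qquad L+f(b)-f(a)-2\lambda,\qquad L-f(b)+f(a)+2\lambda.$$
By (8), each is at least $2\lambda-6\delta$. Hence $y^+-y^-\ge\kappa h-C\gamma h\ge\kappa h/2$. $\square$

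**Theorem 2.12.** *The adversary can force a universal positive multiple of $W(X)$.*

*Proof.* Present $x_{U_1},\ldots,x_{U_n}$, keeping the revealed labels $1$-Lipschitz for $D_t$. At step $t$, extend the earlier labels to a function that is $1$-Lipschitz for $D_{t-1}$. All earlier inputs lie outside $U_t$.

If the step is live, reveal $y^{\xi_t}$ from Lemma 2.11. Otherwise, reveal any value consistent with $D_t$, which exists by Lemma 2.10. By Lemma 2.9, every learner has expected error at least $\kappa h_t/8$ at step $t$.

The first step is not counted, which loses at most a multiple of $h_1\le2\operatorname{mst}(X)$. Since $D_n\le3d_H\lesssim d$, dividing the labels by a universal constant makes them extend to a member of $\operatorname{Lip}(X)$. By Lemma 2.8, the adversary can force some $\Lambda\ge0$ with
$$\sum_k2^kP(\rho_k,2^k)\lesssim\Lambda+\operatorname{mst}(X).$$
Choose the $\rho_k$ so that the left side is at least $W(X)/2$, and use the better of this strategy and Proposition 2.1. $\square$

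Theorem 2.5, Proposition 2.6, and Theorem 2.12 together prove Theorem 1.1.

## 3 A generalization to all metric spaces

*Proof of Theorem 1.2.* For the lower bound, apply Theorem 2.12 to $S$ and extend the target to $X$. This uses at most $|S|$ inputs.

For the upper bound, first let $m$ be finite. If $X$ is unbounded, both sides are infinite. If $|X|\le m+1$, Subsection 2.2 applies directly.

Otherwise, choose $m+1$ points successively, each at a distance from its predecessors that is at least half the supremum available. Call the resulting set $S$, and let $\theta=\sup_xd(x,S)>0$. Then $S$ is $(\theta/2)$-separated, so $m\theta\lesssim\operatorname{mst}(S)\lesssim W(S)$.

Take a network $c$ on $S$ that attains $E(S)$ within a factor of $2$. When $x_t$ arrives, attach a new vertex representing it to a nearest point $\pi_t\in S$, with conductance $1/\theta$, and run HARMINT. Unlabeled leaves do not affect the predictions, so Lemma 2.2 applies to the final network. In that network,
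$$J[f]\le M(c)+(m+1)\theta,\qquad R_t\le2\theta+\min_{s<t}R_c(\pi_t,\pi_s).$$
By (2), the total error is $O(E(S)+m\theta)=O(W(S))$. This holds for Hilbert-valued $f$ as well.

For $m=\infty$, take the limit of these learners' predictions along a fixed nonprincipal ultrafilter on the horizons. The limit exists because each prediction lies in the convex hull of the finitely many revealed labels. The error bound passes to the limit on every finite input sequence. $\square$

The remaining results follow by choosing networks and pseudometrics.

*Proof of Theorem 1.3.* Proposition 2.1 gives the lower bound. For the upper bound, let $|S|\le m+1$ and $L=\operatorname{mst}(S)$, and let $d_T$ be the path metric of a minimum spanning tree. A tour around the tree shows that $P(d_T,h)\le\min(m,2L/h)$, and $P(d_T,h)=0$ for $h>L$.

Give each tree edge conductance $a/|e|$. Then $M(c)=aL$ and $R_c=d_T/a$, so
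$$E(S)\lesssim aL+L\log(m+1)/a.$$
Take $a=\sqrt{\log(m+1)}$ and apply Theorems 1.1 and 1.2. $\square$

*Proof of Theorem 1.4.* Write $\Gamma(X)=\sum_ig_i\sqrt{\log(i+1)}$. First let $X$ be finite, and rescale so that $\sum g_i=1$.

For the upper bound, put a resistor of resistance $a_i=g_i/\sqrt{\log(i+1)}$ across gap $i$. Then $M(c)=\Gamma(X)$. Any $n+1$ points determine $n$ consecutive intervals, and at least $n/2$ of them contain no gap of index at most $n/2$. Thus $P(R_c,h)\ge n$ implies $h\le\frac2n\sum_{i>n/2}a_i$. It follows that
$$\int_0^\infty P(R_c,h)\,dh\le\sum_{n\ge1}\frac2n\sum_{i>n/2}a_i\lesssim\sum_ia_i\log(i+1)=\Gamma(X).$$

For the lower bound and $j\ge1$, let $\rho_{-j}$ be the path pseudometric that gives gap $i$ length $g_i/\sqrt{\log_2i}$ if $i\ge2^j$, and length zero otherwise. The inequality $\sum_j\rho_{-j}^2\le d^2$ holds across each gap, and hence everywhere by Minkowski's inequality.

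Since $g_i\le1/i$, every gap has $\rho_{-j}$-length at most $2^{-j}$. Choosing separated points from left to right gives
$$2^{-j}P(\rho_{-j},2^{-j})\ge\frac12\sum_{i\ge2^j}\frac{g_i}{\sqrt{\log_2i}}-2^{-j}.$$
Summing over $j$ yields $\Gamma(X)\lesssim W(X)+1$. Theorem 1.1 and Proposition 2.1 finish the finite case.

For compact $X$, Theorem 1.2 reduces the problem to computing the supremum of $\Gamma(S)$ over finite $S\subseteq X$. If $X$ has measure $a>0$, then for every $n$ some $S$ has $n$ gaps of length at least $a/n$. The supremum is then infinite.

If $X$ has measure zero, each gap of $S$ is a union of gaps of $X$, up to a null set. Order the gaps of $S$ by the least index that they contain. The $j$th then contains only indices at least $j$. Decreasing order minimizes the sum defining $\Gamma(S)$, so $\Gamma(S)\le\Gamma(X)$. Taking $S$ to contain the endpoints of the first $n$ gaps and letting $n$ increase shows that the supremum equals $\Gamma(X)$. $\square$

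## 4 Discussion and open problems

Our characterization concerns absolute error. Lemma 2.7 charges the branching of a space to the length of a spanning tree, and this is where the lower bound depends on the exponent being $1$. Let $\operatorname{opt}_p$ denote the optimal sum of $p$th powers of the errors. We have not proved the following extension.

**Conjecture 4.1.** *For $1<p<2$ and finite $X$, the value $\operatorname{opt}_p(\operatorname{Lip}(X))$ is within a factor depending only on $p$ of $\sup\sum_k2^{kp}P(\rho_k,2^k)$, where the supremum is over pseudometrics with $\sum_k\rho_k^2\le d^2$.*

Our learner knows $X$ in advance. If it sees only the distances among the inputs received so far, can it still guarantee error $O(W(S))$, where $S$ is the final set of inputs?

Finally, we have not optimized the constants. It would be interesting to find the largest possible ratio between the optimal errors for Hilbert-valued and real-valued labels, which is finite by Theorem 1.2.

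## References

1. I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. NeurIPS, 2023.
2. G. Borradaile, H. Le, and C. Wulff-Nilsen. Minor-free graphs have light spanners. FOCS, 2017.
3. S. Chechik and C. Wulff-Nilsen. Near-optimal light spanners. SODA, 2016.
4. I. Doron-Arad, I. Mehalel, and E. Mossel. Online realizable regression and applications for ReLU networks. COLT, 2026. arXiv:2602.19172.
5. J. Geneson and E. Zhou. Online learning of smooth functions. arXiv:2301.01434, 2023.
6. M. Herbster and G. Lever. Predicting the labelling of a graph via minimum $p$-seminorm interpolation. COLT, 2009.
7. M. Herbster, M. Pontil, and L. Wainer. Online learning over graphs. ICML, 2005.
8. M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.* 4, 1991.
9. P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.
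10. D. Kimber and P. M. Long. On-line learning of smooth functions of a single variable. *Theoret. Comput. Sci.* 148, 1995.
11. R. Kleinberg, A. Slivkins, and E. Upfal. Bandits and experts in metric spaces. *J. ACM* 66, 2019.
12. P. M. Long. Improved bounds about on-line learning of smooth functions of a single variable. *Theoret. Comput. Sci.* 241, 2000.
13. R. Lyons and Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.
14. W. Xie. Worst-case error bounds for online learning of smooth functions. arXiv:2502.16388, 2025.
15. X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. ICML, 2003.
16. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
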